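\documentclass[authoryear]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue,urlcolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{teo}{Theorem}
\theoremstyle{definition}
\newtheorem{ej}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\toL}{\longrightarrow_{\mathcal L}}
\newcommand{\toP}{\longrightarrow_p}

\begin{document}

\begin{frontmatter}
\title{Active information, binomial counts and a short proof of asymptotic normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
H\"ossjer, D\'{\i}az-Pach\'on, Zhao and Rao showed that three estimators are asymptotically normal under voluntary testing: the prevalence among tested individuals, its bias-corrected version, and the active information due to testing bias. A short proof of their theorem is given here, with the same hypotheses, centerings and variances. The errors of the two prevalence estimators are exact linear combinations of independent centered binomial counts, with coefficients that converge in probability. The theorem then follows from the de Moivre--Laplace theorem and Slutsky's lemma. The proof involves no conditioning, no hypergeometric limit theorem and no remainder term.
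\end{abstract}
\end{frontmatter}

\section{Introduction}

The No Free Lunch Theorems \citep{WolpertMacready1997} make blind search a natural baseline for any search algorithm. Active information \citep{DembskiMarks2009} compares an algorithm with that baseline through $\log(p/p_0)$, where $p$ and $p_0$ are the chances that the algorithm and the blind search hit a target. Voluntary testing for a disease can be read as a search whose target is the set of infected people. Then $p_0$ is the prevalence in the population, and $p$ is the prevalence among those who come forward.

\citet{DiazRao2021} proposed a correction for the gap between these two prevalences. \citet{HossjerEtAl2022} placed the correction within the theory of missing data \citep{LittleRubin2002}, and their main result, Theorem~1, gives normal limits for the estimators of $p$, $p_0$ and $\log(p/p_0)$. Their proof separates the randomness of the numbers tested in the symptom classes from the hypergeometric randomness within the classes, finds a limit for each part, and then recombines the parts. The work was continued by \citet{HossjerEtAl2024}, and \citet{ZhouEtAl2023} treated testing errors.

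This paper shows that the separation is unnecessary. The numbers of tested people with given symptoms \emph{and} given infection status are independent binomial variables. Once denominators are cleared, both prevalence errors are linear in these counts, and a single passage to the limit gives their joint distribution.

Clearing the denominator of a ratio estimator is a classical device of survey sampling \citep{Cochran1977}. The closest use of it that I know is for the H\'ajek empirical process in \citet[equation (4.7) of the arXiv version]{BoistardEtAl2017}; see also \citet[Section 4]{Pasquazzi2019} for independent inclusions. No result of those works is invoked. The contribution here is only to notice that this device, applied to the whole population and to each symptom class at once, proves the entire theorem, including its random weights and random centering.

\section{Active information due to testing bias}\label{Sec:Bias}

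The model and notation are those of \citet{HossjerEtAl2022}. Each of $N$ individuals has a symptom level $s\in\{0,\ldots,S-1\}$ and an infection status $i\in\{0,1\}$, with $i=1$ for the infected. The cell $(s,i)$ contains $N\rho_{si}$ individuals. Put
\begin{equation}\label{pop}
\rho_s=\rho_{s0}+\rho_{s1}>0,\qquad
p_{0s}=\frac{\rho_{s1}}{\rho_s},\qquad
p_0=\sum_s\rho_s p_{0s},
\end{equation}
for the relative size of class $s$, the prevalence in that class, and the population prevalence.

Individuals are tested independently, with a probability $\pi_s\in(0,1]$ that depends on their symptoms alone. Since the cells are disjoint, the numbers tested in them,
\begin{equation}\label{bin}
N_{Tsi}\sim\operatorname{Bin}(N\rho_{si},\pi_s),
\end{equation}
are independent. Write $N_{Ts}=N_{Ts0}+N_{Ts1}$ and $N_T=\sum_sN_{Ts}$. The expected tested fraction, the testing prevalence and its estimator are
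\begin{equation}\label{p}
\pi=\sum_s\rho_s\pi_s,\qquad
p=\frac1\pi\sum_s\rho_{s1}\pi_s,\qquad
\hat p=\frac1{N_T}\sum_sN_{Ts1}.
\end{equation}
When $p_0>0$, testing bias carries the active information $I_T^+=\log(p/p_0)$.

\section{Active information after bias correction}\label{Sec:Corr}

To correct the bias, the observed class prevalences are averaged with weights $\hat\rho_s$ that are meant to approximate $\rho_s$:
\begin{equation}\label{hp0}
\hat p_{0s}=\frac{N_{Ts1}}{N_{Ts}},\qquad
\hat p_0=\sum_s\hat\rho_s\hat p_{0s},\qquad
\hat I_T^+=\log\frac{\hat p}{\hat p_0}.
\end{equation}
The weights may be random, and they need not be consistent. For this reason $\hat p_0$ is compared with
\begin{equation}\label{bap0N}
\bar p_{0N}=\sum_s\hat\rho_sp_{0s}.
\end{equation}
An expression with a zero denominator or an undefined logarithm may be given any value. In the theorem below this happens with probability tending to zero.

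\begin{ej}[\textsc{mar}]\label{Exa:MAR}
With known class sizes one takes $\hat\rho_s=\rho_s$, so that $\bar p_{0N}=p_0$.
\end{ej}

\begin{ej}[Maximum entropy weights]\label{Exa:ME}
For two classes of unknown sizes, \citet{HossjerEtAl2022} use $\hat\rho_1=(N_{T1}/N+N_{T1}/N_T)/2$ and $\hat\rho_0=1-\hat\rho_1$. By the law of large numbers, $\hat\rho_1$ tends in probability to $\rho_1\pi_1(1+1/\pi)/2$, which in general is not $\rho_1$.
\end{ej}

\section{Asymptotics}\label{Sec:As}

Convergence in probability and in distribution are denoted by $\toP$ and $\toL$, and $N(0,0)$ is the point mass at zero. Given limiting weights $\bar\rho_s$, let $\bar p_0=\sum_s\bar\rho_sp_{0s}$ and
\begin{align*}
V_1&=\frac1{\pi^2}\sum_s\rho_s\pi_s(1-\pi_s)\,p_{0s}(1-p_{0s}),\\
V_2&=\frac1{\pi^2}\sum_s\rho_s\pi_s(1-\pi_s)\,(p_{0s}-p)^2,\\
V_3&=\sum_s\frac{\bar\rho_s^2(1-\pi_s)}{\rho_s\pi_s}\,p_{0s}(1-p_{0s}),\\
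V_4&=\frac1\pi\sum_s\bar\rho_s(1-\pi_s)\,p_{0s}(1-p_{0s}).
\end{align*}
These are the four constants of \citet{HossjerEtAl2022}, whose $\tilde p_0$ in the formula for $V_2$ equals $p$.

\begin{teo}[\citealp{HossjerEtAl2022}]\label{Thrm:As}
Let $N\to\infty$ with all $\rho_{si}$ and $\pi_s$ fixed, and assume that $\hat\rho_s\toP\bar\rho_s$ for every $s$, where the $\bar\rho_s$ are constants. Then $\bar p_{0N}\toP\bar p_0$ and
\begin{align}
N^{1/2}(\hat p-p)&\toL N(0,V_1+V_2),\label{T1}\\
N^{1/2}(\hat p_0-\bar p_{0N})&\toL N(0,V_3).\label{T2}
\end{align}
These two limits hold jointly, with a bivariate normal law of covariance $V_4$. If $\bar p_0>0$, then also
\begin{equation}\label{T3}
N^{1/2}\Bigl[\hat I_T^+-\Bigl(I_T^+-\log\frac{\bar p_{0N}}{p_0}\Bigr)\Bigr]
\toL N\Bigl(0,\frac{V_1+V_2}{p^2}+\frac{V_3}{\bar p_0^2}-\frac{2V_4}{p\bar p_0}\Bigr).
\end{equation}
\end{teo}

The proof is in the Appendix, and it uses none of the remarks below. The positivity of $\rho_s$, $\pi_s$ and $\bar p_0$ is implicit in the original statement, which divides by them. Note that $\bar p_0>0$ forces some $p_{0s}$ to be positive, and hence $p>0$ and $p_0>0$.

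\begin{remark}[Generality of the hypotheses]
No rate of convergence is asked of the weights, and they may depend on the data in any way. The fractions $\rho_{si}$ may also vary with $N$, provided that they converge and each $\rho_s$ has a positive limit. The centerings are then computed at the current $N$, and the variances at the limit. The proof is unchanged: a cell whose fraction tends to zero has $Z_{si}\toP0$ in the notation of the Appendix, because the variance of $Z_{si}$ tends to zero.
\end{remark}

\begin{remark}[The centering as a conditional mean]
\citet{HossjerEtAl2022} work with the sum \eqref{bap0N}, and also describe it as $E(\hat p_0\mid\{\hat\rho_s\})$. Either centering may be used when the weights form a probability vector determined by the totals $\{N_{Ts}\}$, as in Examples \ref{Exa:MAR} and \ref{Exa:ME}. Indeed, given the totals, the tested part of each class is a uniformly chosen subset. Thus $E(\hat p_0\mid\{N_{Ts}\})=\bar p_{0N}$ unless some $N_{Ts}=0$, in which case set $\hat p_0=0$. By the tower property, the two centerings differ in $L^1$ by at most $\sum_s(1-\pi_s)^{N\rho_s}=o(N^{-1/2})$.
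\end{remark}

\begin{remark}[Conditional active information]
Remark 3 of \citet{HossjerEtAl2022} replaces $p$ by $\bar p=\sum_s(N_{Ts}/N_T)p_{0s}$ in the centerings. Now $\hat p-\bar p$ is just $\hat p_0-\bar p_{0N}$ for the weights $N_{Ts}/N_T$, and $\bar p\toP p$. So the proof applies with $a_{si}$ in \eqref{ab} changed to $(i-p_{0s})/\pi$. By \eqref{mom}, this deletes $V_2$ from \eqref{T1} and \eqref{T3} and changes nothing else.
\end{remark}

\section{Numerical illustration}

The proof attaches a coefficient to each cell for each estimator. These are $a_{si}$ for $\hat p$ and $b_{si}$ for $\hat p_0$, defined in \eqref{ab}, and $c_{si}=a_{si}/p-b_{si}/\bar p_0$ for $\hat I_T^+$. Each asymptotic variance is the sum of the squared coefficients, weighted by $v_{si}=\rho_{si}\pi_s(1-\pi_s)$.

Table~\ref{Tab} lists these numbers for two classes of known sizes, with $\pi_0=0.1$ and $\pi_1=0.9$. Here $p_0=0.2$, $\pi=0.26$ and $p=7/13$. The table gives
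\[
\sum v_{si}a_{si}^2\approx0.366,\qquad
\sum v_{si}b_{si}^2\approx0.426,\qquad
\sum v_{si}a_{si}b_{si}\approx0.177,
\]
while the formulas of Section~\ref{Sec:As} give $V_1+V_2\approx0.112+0.253$, $V_3\approx0.426$ and $V_4\approx0.177$, in agreement up to rounding. The variance in \eqref{T3} is about $8.63$, and $99\%$ of it comes from infected people without symptoms.

\begin{table}[ht]
\centering
\caption{Cell coefficients and contributions to the asymptotic variance of $\hat I_T^+$}\label{Tab}
\begin{tabular}{crrrrrr}
\hline
$(s,i)$&$\rho_{si}$&$v_{si}$&$a_{si}$&$b_{si}$&$c_{si}$&$v_{si}c_{si}^2$\\
\hline
$(0,0)$&0.75&0.0675&$-2.071$&$-0.625$&$-0.721$&0.0351\\
$(0,1)$&0.05&0.0045&$1.775$&$9.375$&$-43.578$&8.5458\\
$(1,0)$&0.05&0.0045&$-2.071$&$-0.833$&$0.321$&0.0005\\
$(1,1)$&0.15&0.0135&$1.775$&$0.278$&$1.908$&0.0491\\
\hline
\end{tabular}
\end{table}

\section{Discussion}

The argument of \citet{HossjerEtAl2022} splits $\hat p-p$ into three sums. It then needs a normal limit for hypergeometric variables with a random number of draws, and their asymptotic independence across classes. It also needs an expansion of $N_{Ts}/N_T$ with a remainder, the asymptotic independence of the first two sums, and the negligibility of the third. Finally it needs a trivariate limit, which is stated there by analogy with the marginal ones. All six steps are replaced here by the identity in \eqref{key} and one use of Slutsky's lemma. This comparison refers to the 2022 preprint; I have not had access to the full texts of \citet{HossjerEtAl2024} and \citet{ZhouEtAl2023}.

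The same argument covers testing probabilities $\pi_{si}$ that depend on infection status. Put $m_{si}=\rho_{si}\pi_{si}$, assume $m_s=m_{s0}+m_{s1}>0$, and let $\pi=\sum_sm_s$ and $p=\sum_sm_{s1}/\pi$. In \eqref{bap0N}, in $\bar p_0$ and in the Appendix, replace $p_{0s}$ by $m_{s1}/m_s$, $\rho_s\pi_s$ by $m_s$, and $\rho_{si}\pi_s$ by $m_{si}$. Both sums in \eqref{clear} still have mean zero, so \eqref{key} and \eqref{log} hold, now with $\operatorname{Var}G_{si}=m_{si}(1-\pi_{si})$. The three estimators therefore remain asymptotically normal about the modified centerings. Only the reduction of their variances to $V_1,\ldots,V_4$ is lost.

\section*{Appendix: Proof of Theorem \ref{Thrm:As}}

Two textbook results are used \citep[see][Chapter 2]{Vaart1998}. The \emph{de Moivre--Laplace theorem} says that $n^{-1/2}(B_n-n\theta)\toL N(0,\theta(1-\theta))$ when $B_n\sim\operatorname{Bin}(n,\theta)$. \emph{Slutsky's lemma} says that $C_NZ_N\toL CG$ whenever random vectors $Z_N\toL G$ and random matrices $C_N\toP C$ with $C$ constant, whatever the dependence between $C_N$ and $Z_N$.

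Let $Z_{si}=N^{-1/2}(N_{Tsi}-N\rho_{si}\pi_s)$. The binomial variables \eqref{bin} are independent, so $(Z_{si})\toL(G_{si})$, a vector of independent centered normal variables with variances $\rho_{si}\pi_s(1-\pi_s)$. In particular $N_{Ts}/N\toP\rho_s\pi_s>0$ and $N_T/N\toP\pi$, so we may work on the event that every $N_{Ts}$ is positive.

Clearing denominators in \eqref{p} and \eqref{hp0} gives
\begin{equation}\label{clear}
N_T(\hat p-p)=\sum_{s,i}(i-p)N_{Tsi},\qquad
N_{Ts}(\hat p_{0s}-p_{0s})=\sum_i(i-p_{0s})N_{Tsi}.
\end{equation}
The two sums have means $N(\sum_s\rho_{s1}\pi_s-p\pi)=0$ and $N\pi_s(\rho_{s1}-p_{0s}\rho_s)=0$. Hence each $N_{Tsi}$ in them may be replaced by its centered version $N^{1/2}Z_{si}$. Since $\hat p_0-\bar p_{0N}=\sum_s\hat\rho_s(\hat p_{0s}-p_{0s})$, this and Slutsky's lemma yield
\begin{equation}\label{key}
\begin{split}
N^{1/2}\bigl(\hat p-p,\ \hat p_0-\bar p_{0N}\bigr)
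&=\sum_{s,i}\Bigl(\frac{i-p}{N_T/N},\ \frac{\hat\rho_s(i-p_{0s})}{N_{Ts}/N}\Bigr)Z_{si}\\
&\toL\sum_{s,i}(a_{si},b_{si})\,G_{si}=:(U,W),
\end{split}
\end{equation}
where
\begin{equation}\label{ab}
a_{si}=\frac{i-p}{\pi},\qquad b_{si}=\frac{\bar\rho_s(i-p_{0s})}{\rho_s\pi_s}.
\end{equation}

The pair $(U,W)$ is centered normal. Within class $s$ the status $i$ has mean $p_{0s}$ and variance $p_{0s}(1-p_{0s})$, so for all real $u,w$,
\begin{equation}\label{mom}
\sum_i(i-u)(i-w)\operatorname{Var}G_{si}
=\rho_s\pi_s(1-\pi_s)\bigl[p_{0s}(1-p_{0s})+(p_{0s}-u)(p_{0s}-w)\bigr].
\end{equation}
Take $(u,w)=(p,p)$, $(p_{0s},p_{0s})$ and $(p,p_{0s})$ in turn, insert the constant factors from \eqref{ab}, and sum over $s$. The results are $\operatorname{Var}U=V_1+V_2$, $\operatorname{Var}W=V_3$ and $\operatorname{Cov}(U,W)=V_4$. This proves \eqref{T1} and \eqref{T2}, jointly.

Finally, $\bar p_{0N}\toP\bar p_0$ by \eqref{bap0N}, and so \eqref{key} gives $\hat p\toP p$ and $\hat p_0\toP\bar p_0$. If $\bar p_0>0$, then $\hat p$, $\hat p_0$ and $\bar p_{0N}$ are all positive with probability tending to one. On that event, by the mean value theorem, the left-hand side of \eqref{T3} equals
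\begin{equation}\label{log}
N^{1/2}\Bigl(\log\frac{\hat p}{p}-\log\frac{\hat p_0}{\bar p_{0N}}\Bigr)
=\frac{N^{1/2}(\hat p-p)}{\xi_N}-\frac{N^{1/2}(\hat p_0-\bar p_{0N})}{\eta_N},
\end{equation}
with $\xi_N$ between $\hat p$ and $p$, and $\eta_N$ between $\hat p_0$ and $\bar p_{0N}$. Thus $\xi_N\toP p$ and $\eta_N\toP\bar p_0$. By \eqref{key} and Slutsky's lemma, \eqref{log} converges in distribution to $U/p-W/\bar p_0$, which has the normal law in \eqref{T3}.\qed

\end{document}
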